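Claude

*Autonomous unpublished manuscript*

Correspondence

# A Square-Root Law for the Misadjustment of Universal FIR Filtering

***Abstract*—Known regret bounds for universal finite-impulse-response (FIR) filtering grow at least linearly with the order $d$, and can far exceed the total loss of a good long filter. We determine the *relative* cost of universality. Consider $n$ samples of an arbitrary signal of amplitude at most $n\sigma$, in independent sub-Gaussian noise of known variance $\sigma^2$. For $d\lesssim n/\log^4 n$, we construct a causal filter whose mean-square error (MSE) is at most $1+O(\sqrt{d\log(ed)/n})$ times that of the best order-$d$ filter, plus $O(\sigma^2\log n/n)$. For Gaussian noise and $d\gtrsim\log^4 n$, this rate is optimal. More precisely, let the best filter have MSE at most $\delta\sigma^2$, and put $M=\delta\sqrt{dn}$. In Gaussian noise the minimax regret is then $\Theta(\sigma^2M\sqrt{\log(e+d/M)})$ for $\log^{3/2}n\lesssim M\le d$. The optimal scheme mixes exponentially many filters. A second scheme solves polynomially many convex programs and attains relative excess $O(\sqrt{d/n}\,\log n)$. It also competes with switching filters, at an additional start-up cost per switch.**

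***Index Terms*—FIR filtering, individual sequences, minimax regret, misadjustment, switching filters, universal filter.**

## I. Introduction

A universal filter causally estimates an arbitrary signal from noisy samples, and is judged against the best filter in a reference class. Moon and Weissman [1] obtained $O(\log n)$ regret against FIR filters of order $d$, assuming that the noise variance is known. Moon [2] treated switching filters through the adaptive regret of [3] and proved an $O(\log^2 n)$ bound on every time interval. Garber and Hazan [4] obtained $O(\log n)$, with a constant proportional to $d^4$. These works regard $d$ as fixed.

Strong noise reduction, however, requires long filters. Suppose that the best order-$d$ filter has MSE $\delta\sigma^2$. For fixed signal amplitude and noise level, least-squares methods [5] lead to regret of order $d\log n$, and gradient methods [6] to regret of order $\sqrt{\delta dn}$. Neither bound is small compared with the reference loss $n\delta$ unless $\delta\gg d/n$. For a few sinusoids, $\delta$ is of order $1/d$, so both bounds require $d\ll\sqrt n$.

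The customary figure of merit in adaptive filtering is the *misadjustment*, which is the excess MSE divided by the optimal MSE [7]. In the classical stationary theory, where the clean signal is available for training, it is about $d/n$. To our knowledge, it was not known what misadjustment a universal filter can guarantee on every signal.

In this correspondence, we answer that question. For sub-Gaussian noise, amplitude at most $n\sigma$, and $d\lesssim n/\log^4n$, a single causal filter satisfies

$$\mathrm{MSE}\le\Big(1+C\sqrt{\tfrac{d\log(ed)}{n}}\Big)\,\mathrm{MSE}_d^*+\frac{C\sigma^2\log n}{n}\tag{1}$$

on every signal, where $\mathrm{MSE}^*_d$ is the MSE of the best order-$d$ filter. The order may therefore be nearly linear in $n$, however small $\delta$ is. For Gaussian noise and $d\gtrsim\log^4n$, the square-root term cannot be improved, even by a noncausal estimator. Both statements follow from matching bounds on the regret as a function of $\delta$. Up to logarithms, the regret is $\sigma^2\min\{d,\delta\sqrt{dn}\}$, with a change of regime at $\delta=\sqrt{d/n}$.

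The closest earlier work is the adaptive denoising theory of Juditsky and Nemirovski [8], developed further in [9] and [10]. We take from it the idea of measuring a filter by its $\ell_1$ norm in the frequency domain. In [8] and [9], the reference filter is replaced by its autoconvolution, which has small $\ell_1$ norm but may have a much larger loss. The oracle inequalities with leading constant one in [9] compare only with filters of small $\ell_1$ norm, and assume that the signal is close to a low-dimensional shift-invariant subspace. The results of [10] concern signals in such a subspace.

Our main new step is to show that no replacement and no subspace assumption are needed. If some order-$d$ filter has MSE $\delta\sigma^2$, then the *exactly optimal* filter of order $3d$ is a combination of sinusoids of total weight $O(\delta)$. This explains why the regret has the form of the minimax risk over an $\ell_1$ ball [11].

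The remaining tools are adapted from known ones. Our mixing rule combines $Q$-aggregation of affine estimators [12], [13] with fixed share [14]. We also use $p$-norm regularization [15], the vertex rounding argument of [16], and the second-moment method for sparse priors [17].

Section II sets up the problem, Section III contains the algorithms and proofs, and Section IV works through two examples.

## II. Notation and Problem Setting

### A. Notations

Let $n\ge3$ and $L=\lceil\log n\rceil$, with natural logarithms. We observe

$$Y_t=x_t+N_t,\qquad 1\le t\le n.$$

The signal is deterministic and satisfies $|x_t|\le K$, where $\sigma\le K\le n\sigma$. The $N_t$ are independent, with mean zero and variance $\sigma^2$, and satisfy $Ee^{sN_t}\le e^{\kappa\sigma^2s^2/2}$ for all real $s$ and some $\kappa\ge1$. This covers Gaussian noise and the bounded noise of [1], [2], [4]. We set $x_t=N_t=Y_t=0$ for $t\le0$.

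A filter $\hat{\mathbf X}$ is a sequence of estimates $\hat X_t(Y_1,\dots,Y_t)$. Our filters use only $n$, $\sigma$ and $\kappa$. The letters $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line. Theorems are stated for general $\sigma$. In the lemmas, algorithms and proofs, we rescale so that $\sigma=1$.

Intervals consist of integers. We write $*$ for convolution, $\|\cdot\|$ for the Euclidean norm, and $\|y\|_I^2=\sum_{t\in I}y_t^2$. The frequency response of $w$ is $\hat w(\omega)=\sum_jw_je^{-\mathrm ij\omega}$, and $\mathrm{Id}$ is the identity matrix.

### B. Problem Setting

An FIR filter of order $d$ has taps $u=(u_0,\dots,u_d)$. Its expected loss on an interval $I$ is

$$\Lambda_I(u)=\|x-u*x\|_I^2+\sigma^2|I|\,\|u\|^2.\tag{2}$$

This formula charges noise to every tap at every time. Feeding the filter zeros before time $1$ instead lowers $\Lambda_{[1,n]}$ by a fraction of at most $d/n$, which does not affect (1). Define

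$$\Lambda_d^*(I)=\min_{u\text{ of order }d}\Lambda_I(u),\qquad \delta_d(I)=\frac{\Lambda_d^*(I)}{\sigma^2|I|}.$$

The identity filter shows that $\delta_d(I)\le1$. The loss and the regret of $\hat{\mathbf X}$ on $I\subseteq[1,n]$ are

$$\mathcal L_I(\hat{\mathbf X})=\sum_{t\in I}E(x_t-\hat X_t)^2,\qquad R_d(I)=\mathcal L_I(\hat{\mathbf X})-\Lambda_d^*(I).$$

The regret of [1] is $R_d([1,n])$, and the adaptive regret of [2], [4] is $\max_IR_d(I)$.

## III. Main Results

### A. Two Preliminary Lemmas

*Definition 1:* Let $I=[r,s]\subseteq[1,n]$, $T=|I|$, $d\ge1$, and $I^+=[r-6dL,s]$. The triple $(I,d,\delta)$ is *admissible* if

$$T\ge6dL\quad\text{and}\quad\max\{\delta_d(I^+),1/T\}\le\delta\le1.$$

*Remark:* The regret will be measured on $I$ itself. The longer interval $I^+$ only enters the definition of $\delta$. For $I=[1,n]$ we have $\delta_d(I^+)\le\delta_d(I)$, because $x-u*x$ vanishes before time $1$.

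Given $I$ and $d$, put

$$\mathbf x_t=(x_{t-1},\dots,x_{t-3d})^\top,\qquad\Gamma=\sum_{t\in I}\mathbf x_t\mathbf x_t^\top.$$

The first lemma shows that $\Gamma$ has few large eigenvalues, and that the signal can be predicted both forward and backward in time.

*Lemma 1:* Let $(I,d,\delta)$ be admissible.

a) For all $\mu\ge1$, we have $\log\det(\mathrm{Id}+\Gamma/\mu)\le Cd\delta(L+T/\mu)$.

b) If $\delta\le1/4$, there are a sequence $\tilde x$ that equals $x$ up to time $s$, a filter $a$ supported on $[1,d]$, and a filter $b$ supported on $[-d,-1]$, such that

$$\|g\|^2+T^{-1}\|\tilde x-g*\tilde x\|^2_{[r-3d,s]}\le C\delta\quad\text{for }g\in\{a,b\}.$$

*Proof:* The diagonal entries of $\Gamma$ are at most $n^3$, so Hadamard's inequality gives a) when $\delta>1/4$. Assume from now on that $\delta\le1/4$.

Let $v$ be the best order-$d$ filter on $I^+$. Then $\|v\|^2\le\delta$, so $|v_0|\le1/2$. Set $a_j=v_j/(1-v_0)$ for $1\le j\le d$, so that $x-a*x=(x-v*x)/(1-v_0)$. Let $\tilde x_t=x_t$ for $t\le s$, and continue it by the recursion $\tilde x_t=(a*\tilde x)_t$ for $t>s$. Since $|I^+|\le2T$,

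$$\|a\|^2\le4\delta,\qquad\|\tilde x-a*\tilde x\|^2_{[r-6dL,\infty)}\le8T\delta.\tag{3}$$

This proves b) for $a$.

Put $G=dL$, $J=[r-3d,s+2G]$, and $\xi_j=(\tilde x_{t-j})_{t\in J}$. Note that $|J|\le2T$. From (3),

$$\Big\|\xi_j-\sum_{k=1}^da_k\xi_{j+k}\Big\|^2\le8T\delta\qquad(1\le j\le3G).\tag{4}$$

For $j\ge2G$, the vector $\xi_j$ contains only samples of $x$, so $\|\xi_j\|^2\le2n^3$.

For a finite index set $S$, define

$$\Delta_\mu(S)=\log\det\Big(\mathrm{Id}+\mu^{-1}\sum_{j\in S}\xi_j\xi_j^\top\Big).$$

This quantity is nonnegative and increases with $S$. It is unchanged if the sum is replaced by the Gram matrix of $\{\xi_j\}_{j\in S}$. We claim that

$$\Delta_\mu([i+1,i+3d])\le Cd\delta(L+T/\mu)\qquad(0\le i\le G).\tag{5}$$

The case $i=0$ gives a), because $I\subseteq J$.

To prove (5), let $B$ have columns $B_k=e^{3-k/d}\xi_{i+k}/\sqrt\mu$ for $1\le k\le2G+d$. The first $3d$ weights $e^{3-k/d}$ are at least one. Hence the left side of (5) is at most $\log\det(\mathrm{Id}+B^\top B)$.

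With $\mathbf e_k$ denoting the standard basis vectors, let $V$ have columns

$$V_k=\mathbf e_k-\sum_{j=1}^da_je^{j/d}\mathbf e_{k+j}\quad(k\le2G),\qquad V_k=\mathbf e_k\quad(k>2G).$$

This matrix is triangular with determinant one. For $k\le2G$, (3) and (4) give

$$\|V_k\|^2\le1+4e^2\delta,\qquad\|BV_k\|^2\le8e^{6-2k/d}T\delta/\mu.$$

Hadamard's inequality applied to $V^\top(\mathrm{Id}+B^\top B)V$ now yields

$$\begin{aligned}\log\det(\mathrm{Id}+B^\top B)&\le\sum_k\big(\|V_k\|^2-1+\|BV_k\|^2\big)\\&\le CG\delta+\frac{CdT\delta}{\mu}+\frac{Cd\,e^{-4L}n^3}{\mu}.\end{aligned}$$

Since $e^{-4L}n^3\le1\le T\delta$, this proves (5).

It remains to construct $b$. Write $\Delta=\Delta_T$. For $k\in S$, the Schur complement formula gives

$$e^{\Delta(S)-\Delta(S\setminus\{k\})}=1+\min_z\Big\{\|z\|^2+\frac1T\Big\|\xi_k-\sum_{j\in S\setminus\{k\}}z_j\xi_j\Big\|^2\Big\}.\tag{6}$$

Define

$$\begin{aligned}A_j&=\Delta([j,j+d])-\Delta([j+1,j+d]),\\A_j'&=\Delta([j,j+d])-\Delta([j,j+d-1]).\end{aligned}$$

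By (3), (4) and (6), we have $A_j\le12\delta$ for $1\le j\le G$. The differences $A'_j-A_j$ telescope, so (5) gives

$$\sum_{j=1}^GA_j'=\sum_{j=1}^GA_j+\Delta([G+1,G+d])-\Delta([1,d])\le CG\delta.$$

Thus $A_j'\le C\delta$ for some $j\le G$.

Apply (6) with $S=[j,j+d]$ and $k=j+d$. The minimizer is a filter $b$ supported on $[-d,-1]$ for which

$$\|b\|^2+T^{-1}\|\tilde x-b*\tilde x\|^2_{J-(j+d)}=e^{A_j'}-1\le C\delta.$$

The shifted interval $J-(j+d)$ contains $[r-3d,s]$, because $j+d\le2G$. ∎

Next, let $Q=24d$, and let $H$ be the $Q\times3d$ Hartley matrix

$$H_{kj}=\cos(2\pi kj/Q)+\sin(2\pi kj/Q),\qquad0\le k<Q,\quad1\le j\le3d.$$

It satisfies $H^\top H=Q\,\mathrm{Id}$. Hence every $w\in\mathbb R^{3d}$ can be written as

$$w=H^\top\theta\quad\text{with}\quad\theta=Hw/Q,\quad\|\theta\|_1\le\|w\|.\tag{7}$$

Moreover, $|\hat w(2\pi k/Q)|^2$ is the average of $(Hw)_k^2$ and $(Hw)_{-k}^2$, with indices modulo $Q$. Every frequency is within $\pi/Q$ of this grid, and Bernstein's inequality gives $\|\hat w'\|_\infty\le3d\|\hat w\|_\infty$. It follows that

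$$\|\hat w\|_\infty\le2\|Hw\|_\infty.\tag{8}$$

For a filter $u$ of order $3d$, write $\bar u=(u_1,\dots,u_{3d})^\top$. For the optimal filter, (7) gives a representation of weight $O(\sqrt\delta)$. The second lemma improves this to $O(\delta)$.

*Lemma 2:* Let $(I,d,\delta)$ be admissible, and let $u$ minimize $\Lambda_I$ among filters of order $3d$. Then $\|u\|^2\le\min\{1,2\delta\}$, and $\bar u=H^\top\theta$ for some $\theta$ with $\|\theta\|_1\le\min\{1,C\delta\}$.

*Proof:* Let $\rho=x-u*x$. By optimality,

$$\|\rho\|_I^2+T\|u\|^2\le\Lambda_d^*(I)\le T\min\{1,2\delta\}.\tag{9}$$

This proves the first assertion. Choose $\theta$ of minimum $\ell_1$ norm subject to $H^\top\theta=\bar u$. By (7), $\|\theta\|_1\le1$, so we may assume $\delta\le1/4$. By linear programming duality and (8), it suffices to show that $\langle\bar u,w\rangle\le C\delta$ whenever $w$ is supported on $[1,3d]$ and $\|\hat w\|_\infty\le1$.

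Let $\chi_j$ equal $1$ for $|j|\le d$, equal $0$ for $|j|\ge2d$, and be linear in between. These are the coefficients of the de la Vallée Poussin kernel, whose normalized $L^1$ norm is at most $3$. Put $w^{(1)}_j=\chi_jw_j$ and $w^{(2)}=w-w^{(1)}$. These filters are supported on $[1,2d]$ and $[d+1,3d]$, respectively, and their frequency responses are bounded by $4$.

With $a$ and $b$ from Lemma 1, set

$$w'=a*w^{(1)}+b*w^{(2)},\qquad w''=w-w'.$$

Both are supported on $[1,3d]$. On $I$ we have

$$w''*x=w^{(1)}*(\tilde x-a*\tilde x)+w^{(2)}*(\tilde x-b*\tilde x),$$

and the right side involves the two residuals only on $[r-3d,s]$. Lemma 1b) and Parseval's identity therefore give

$$\|w'\|\le C\sqrt\delta,\qquad\|w''*x\|_I\le C\sqrt{T\delta}.$$

The normal equations for $u$ are $Tu_j=\sum_{t\in I}\rho_tx_{t-j}$ for $0\le j\le3d$. Together with (9), they yield

$$\langle\bar u,w\rangle=\langle\bar u,w'\rangle+\frac1T\sum_{t\in I}\rho_t\,(w''*x)_t\le C\delta.\qquad∎$$

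### B. Algorithms and Complexity

Both of our schemes mix a finite pool of *experts*. At time $t$, expert $j$ outputs a square-integrable estimate $f_{j,t}$ that is affine in $Y_t$. Its intercept and its slope $h_{j,t}\in[-1,1]$ depend only on earlier observations. Given a prior $\pi$ on the pool, the mixture is formed as follows.

1) Set $\beta=600\kappa^2$ and $\pi_{j,1}=\pi_j$.

2) After observing $Y_t$, define for each real $y$ the probability vector
$$w_j(y)\propto\pi_{j,t}\exp\Big(-\frac1\beta\Big[(Y_t-f_{j,t})^2+2h_{j,t}-\frac12(f_{j,t}-y)^2\Big]\Big).\tag{10}$$
Output the solution $\hat X_t$ of $y=\sum_jw_j(y)f_{j,t}$, and put $w_{j,t}=w_j(\hat X_t)$.

3) Update $\pi_{j,t+1}=(1-1/n)w_{j,t}+\pi_j/n$.

Up to normalization, $w_j(y)$ depends on $y$ through the factor $e^{-yf_{j,t}/\beta}$. Hence $\sum_jw_j(y)f_{j,t}$ is continuous and nonincreasing in $y$, and the equation in step 2 has exactly one solution.

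*The scheme $\hat{\mathbf X}^{\rm opt}$.* For positive integers $d,i,k,m\le n^2$, let $\mathcal U_{d,i,k,m}$ consist of the filters $u$ of order $3d$ such that:

- $u_0$ is a multiple of $n^{-4}$ with $|u_0|\le1$;
- $\bar u=H^\top z/i$, where $\|z\|_1\le k$, all entries of $z$ are multiples of $n^{-4}$, and at most $m$ entries are not integers.

Each such filter defines the expert $(u*Y)_t$. The prior draws $(d,i,k,m)$ uniformly, and then draws $u$ uniformly from $\mathcal U_{d,i,k,m}$. This pool is exponentially large.

*The scheme $\hat{\mathbf X}^{\rm cvx}$.* Here an expert is indexed by $r,d\in[1,n]$, by powers of two $\mu,\lambda$ between $1$ and $n^3$, and by $\eta\in\{0,1/n,\dots,1\}$. The prior is uniform. Before time $r$ the expert outputs $Y_t$.

Put $\mathbf Y_t=(Y_{t-1},\dots,Y_{t-3d})^\top$ and $p=L/(L-1)$. For $t\ge r-1$, let $\theta_t$ minimize

$$F_t(\theta)=\Phi(\theta)+\sum_{i=r}^t(Y_i-\theta^\top H\mathbf Y_i)^2,\qquad\Phi(\theta)=\mu\|H^\top\theta\|^2+\lambda L\|\theta\|_p^2.$$

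For $t\ge r$, define

$$g_t=\min\Big\{\|z\|^2+\frac{\|y\|^2}\mu+\frac{\|H\zeta\|_L^2}\lambda:\ \mathbf Y_t=\sum_{i=r}^{t-1}z_i\mathbf Y_i+y+\zeta\Big\},\tag{11}$$

where $\|\cdot\|_L$ is the $\ell_L$ norm. The expert outputs

$$f_t=Y_t-\frac{\eta}{1+g_t}\big(Y_t-\theta_{t-1}^\top H\mathbf Y_t\big).\tag{12}$$

There are $O(n^3\log^2n)$ experts. Each solves two convex programs in $O(n)$ variables per sample. We treat these programs and the scalar equation in step 2 as solved exactly, and have not tried to reduce the size of the pool.

### C. Main Theorems

*Theorem 1:* For every signal and every admissible $(I,d,\delta)$, with $M=\delta\sqrt{d|I|}$, the scheme $\hat{\mathbf X}^{\rm opt}$ satisfies

$$R_d(I)\le C\sigma^2\Big(M\sqrt{\log(e+d/M)}+d\delta L^2+L\Big).$$

*Theorem 2:* There are absolute constants $c,C>0$ with the following property. Let the noise be Gaussian, let $dL^2\le n$, and suppose that $M=\delta\sqrt{dn}$ satisfies $CL^{3/2}\le M\le d$. Then for every estimator, causal or not, there is a signal with $|x_t|\le\sigma$ and $\delta_d([1,n])\le\delta$ on which

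$$R_d([1,n])\ge c\,\sigma^2M\sqrt{\log(e+d/M)}.$$

*Corollary 1:* Let $dL^4\le n$.

a) For Gaussian noise and $M$ as in Theorem 2, the minimax regret over signals with $|x_t|\le K$ and $\delta_d([1,n])\le\delta$ is $\Theta(\sigma^2M\sqrt{\log(e+d/M)})$.

b) The scheme $\hat{\mathbf X}^{\rm opt}$ satisfies (1) on every signal.

c) Fix $A>0$. Let the noise be Gaussian, $d\ge L^4$, and $n$ be sufficiently large in terms of $A$. If an estimator satisfies $\mathrm{MSE}\le(1+\epsilon)\mathrm{MSE}_d^*+A\sigma^2L/n$ on every signal, with $\epsilon\ge0$, then $\epsilon\ge c\sqrt{d\log d/n}$.

*Proof:* For $I=[1,n]$, the hypothesis gives $n\ge6dL$ and $d\delta L^2\le M$. Part a) follows from the two theorems and the remark after Definition 1.

For b), use $\delta=\max\{\delta_d([1,n]),(dn)^{-1/2}\}$ in Theorem 1, so that $1\le M\le1+\delta_d([1,n])\sqrt{dn}$.

For c), use $\delta=n^{-1/2}$ in Theorem 2. Then $M=\sqrt d\ge L^2$, and we obtain $\epsilon\sqrt n+AL\ge c\sqrt{d\log d}$. ∎

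The proof of Theorem 1 needs a guarantee for the mixing rule.

*Lemma 3:* For every interval $I\subseteq[1,n]$ and every expert $o$,

$$\mathcal L_I(\hat{\mathbf X})\le\sum_{t\in I}E(x_t-f_{o,t})^2+\beta\big(1+\log(n/\pi_o)\big).$$

*Proof:* Fix $t$ and omit it from the notation, except in $\pi_{j,t}$. Set

$$Z_j=2N(f_j-f_o)-2(h_j-h_o)-\tfrac12(f_j-f_o)^2.$$

Take logarithms in (10) for the experts $o$ and $j$, subtract, and average over $j$ with weights $w_j$. Use $Y=x+N$ and the identity $\sum_jw_j(f_j-y)^2=(\hat X-y)^2+\sum_jw_j(f_j-\hat X)^2$ at $y=x$ and $y=f_o$. This gives

$$(x-\hat X)^2-(x-f_o)^2=\beta\log\frac{w_o}{\pi_{o,t}}+\sum_jw_j\Big(Z_j-\beta\log\frac{w_j}{\pi_{j,t}}\Big).\tag{13}$$

By Jensen's inequality, the last sum is at most $\beta\log\sum_j\pi_{j,t}e^{Z_j/\beta}$.

Condition on the past. Then $f_j-f_o=\alpha+\gamma N$ for constants $\alpha$ and $\gamma=h_j-h_o\in[-2,2]$, and

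$$Z_j=\alpha(2-\gamma)N+(2\gamma-\gamma^2/2)(N^2-1)-(\alpha^2+\gamma^2)/2.$$

The sub-Gaussian assumption gives $EN^{2k}\le2(2\kappa)^kk!$. Expanding the exponential then shows that $Ee^{s(N^2-1)}\le e^{16\kappa^2s^2}$ for $|s|\le1/(4\kappa)$. By the Cauchy–Schwarz inequality, the conditional expectation of $e^{Z_j/\beta}$ is at most

$$\exp\Big(\frac{16\kappa\alpha^2+288\kappa^2\gamma^2}{\beta^2}-\frac{\alpha^2+\gamma^2}{2\beta}\Big)\le1.$$

Hence the last sum in (13) has nonpositive expectation. Finally, step 3 gives $\pi_{o,t}\ge\pi_o/n$ and $w_{o,t}\le\pi_{o,t+1}/(1-1/n)$. By telescoping, $\sum_{t\in I}\log(w_{o,t}/\pi_{o,t})\le\log(n/\pi_o)+1$. ∎

*Proof of Theorem 1:* Take $u$ and $\theta$ from Lemma 2. We approximate $u$ by a filter of large prior weight. Since $u$ minimizes the quadratic function $\Lambda_I$, every perturbation $y$ of order $3d$ satisfies

$$\Lambda_I(u+y)-\Lambda_I(u)=\|y*x\|_I^2+T\|y\|^2.\tag{14}$$

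Put $\tau=\log(e+d/M)$ and

$$k_0=\lceil M/\sqrt\tau\rceil,\quad i=\lceil k_0/\delta\rceil,\quad z^0=i\theta,\quad k=\max\{1,\lceil\|z^0\|_1\rceil\}.$$

By Lemma 2, $k\le Ck_0$ and $k\le i\le n^2$. Let $W$ be the span of the eigenvectors of $\Gamma$ with eigenvalues above $T$, and put $m=1+\dim W$. Lemma 1a) with $\mu=T$ gives $m\le1+Cd\delta L$.

Consider the polytope of vectors $z$ satisfying

$$\lfloor z_j^0\rfloor\le z_j\le\lceil z_j^0\rceil\ \text{ for all }j,\qquad H^\top(z-z^0)\perp W,\qquad\sum_j\operatorname{sgn}(z_j^0)z_j=\|z^0\|_1.$$

It contains $z^0$ and is cut from a box by $m$ linear equations. A vertex $z$ therefore has at most $m$ entries that are not integers. The box constraints prevent sign changes, so $\|z\|_1\le k$ and $\|z-z^0\|^2\le\|z-z^0\|_1\le2k$.

The perturbation $y=H^\top(z-z^0)/i$ of $\bar u$ is orthogonal to $W$. Its cost in (14) is

$$y^\top\Gamma y+T\|y\|^2\le2T\|y\|^2\le\frac{4TQk}{i^2}\le\frac{CM^2}{k_0}.$$

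Now round $u_0$ and the entries of $z$ toward zero to multiples of $n^{-4}$. This adds a perturbation of squared norm at most $(1+Qm)n^{-8}\le Cn^{-6}$, whose cost in (14) is at most $C$. The cost of the sum of two perturbations is at most twice the sum of their costs. We thus obtain $u'\in\mathcal U_{d,i,k,m}$ with

$$\Lambda_I(u')\le\Lambda_d^*(I)+CM\sqrt\tau+C.\tag{15}$$

There are at most $\binom{2Q+k}{k}$ integer vectors in $\mathbb R^Q$ of $\ell_1$ norm at most $k$. Each of the at most $m$ fractional parts is specified by a position and a multiple of $n^{-4}$. Consequently,

$$\log\frac1{\pi_{u'}}\le Ck_0\log(e+d/k_0)+CmL.$$

If $k_0=1$, the first term is at most $CL$. Otherwise $k_0\le2M/\sqrt\tau$ and $\log(e+d/k_0)\le2\tau$, so it is at most $CM\sqrt\tau$. The expert $u'$ has expected loss at most $\Lambda_I(u')$. Lemma 3 and (15) complete the proof. ∎

*Proof of Theorem 2:* We use a random signal that occupies a few frequency bands, each too weak to be located reliably. Put

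$$\tau=\log(e+d/M),\quad m=\lfloor n/d\rfloor,\quad\gamma=\sqrt{\frac{\tau}{4m}},\quad\alpha=\frac{M}{256\,d\sqrt\tau},\quad D=\Big\lfloor\frac{d-1}2\Big\rfloor.$$

When the constant $C$ is large, we have $1\le\tau\le L$, $m\ge L^2$, $\gamma\le1/2$, and $d/3\le D\le d/2$.

Divide $[1,md]$ into $m$ blocks of length $d$. For $1\le k\le D$, restrict $\sqrt{2/d}\cos(2\pi kt/d)$ and $\sqrt{2/d}\sin(2\pi kt/d)$ to each block. This gives an orthonormal system with $2m$ vectors for each $k$.

Let $\varepsilon_1,\dots,\varepsilon_D$ be independent Bernoulli$(\alpha)$ variables. Given $\varepsilon$, assign independent $\mathcal N(0,\gamma\varepsilon_k)$ coefficients to the vectors of frequency $k$. Let $X$ be the resulting signal, which vanishes after time $md$.

*The loss of any estimator.* The $2m$ observed coefficients at frequency $k$ have density $p=(1-\alpha)p_0+\alpha p_1$, where $p_0$ and $p_1$ are centered Gaussian densities with covariances $\mathrm{Id}$ and $(1+\gamma)\mathrm{Id}$. Different frequencies are independent. At the observation $z$, the posterior mean of the signal coefficients is $\frac{\alpha p_1(z)}{p(z)}\frac{\gamma}{1+\gamma}z$. Since $p\ge p_0/2$, its second moment is at most

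$$\frac{2\alpha^2\gamma^2}{(1+\gamma)^2}\int\|z\|^2\frac{p_1^2}{p_0}\,dz=\frac{4m\alpha^2\gamma^2}{(1-\gamma^2)^{m+1}}\le\tau\alpha^2e^\tau\le\frac{\tau\alpha}{64}.$$

The last step uses $e^\tau\le4d/M$. Hence every estimator satisfies

$$E\|X-\hat X\|^2\ge E\|X\|^2-D\alpha\tau/64.\tag{16}$$

*The loss of the best FIR filter.* Given $\varepsilon$, the covariance of two samples at lag $j$ in the same block is

$$\varrho_j=\frac{2\gamma}d\sum_k\varepsilon_k\cos(2\pi kj/d).$$

Thus $v_j:=E[\sum_tX_tX_{t-j}\mid\varepsilon]=m(d-j)\varrho_j$ for $0\le j\le d$. From $\varrho_j=\varrho_{d-j}$ and $\sum_{j=0}^{d-1}\varrho_j^2=\frac{2\gamma^2}d\sum_k\varepsilon_k$, we obtain

$$\|v\|^2\ge\frac{m^2d^2}4\sum_{j=0}^{d-1}\varrho_j^2=\frac{md\,\tau}8\sum_k\varepsilon_k.$$

The conditional covariance of $X$ is at most $\mathrm{Id}$. For any $u$ that depends only on $\varepsilon$, it follows that

$$E[\Lambda_{[1,n]}(u)\mid\varepsilon]\le E[\|X\|^2\mid\varepsilon]-2\langle u,v\rangle+2n\|u\|^2.$$

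Choosing $u=v/(2n)$ and using $md\ge n/2$ gives

$$E\Lambda_d^*([1,n])\le E\|X\|^2-D\alpha\tau/32.\tag{17}$$

By (16) and (17), every estimator has average regret at least $D\alpha\tau/64\ge cM\sqrt\tau$.

*Restriction to the signal class.* Let $\mathcal X$ be the convex set of signals with $\|x\|_\infty\le1$ and $\|x\|^2\le n\delta$. The zero filter shows that $\delta_d([1,n])\le\delta$ on $\mathcal X$.

Put $\nu=d\alpha$, which is at least $CL/256$. A Chernoff bound gives $\Pr(\sum_k\varepsilon_k>\nu)\le e^{-\nu/9}$. Given any $\varepsilon$ with $\sum_k\varepsilon_k\le\nu$, two further bounds hold:

- $\|X\|^2/\gamma$ is chi-square with at most $2m\nu$ degrees of freedom. Hence $\|X\|^2\le8m\nu\gamma\le n\delta$, except with probability $e^{-\nu}$.
- Each $X_t$ is Gaussian with variance at most $2\gamma\alpha\le1/(256L)$. Hence $\|X\|_\infty\le1$, except with probability $2n^{-127}$.

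Therefore $\Pr(X\notin\mathcal X)\le n^{-4}$ when $C$ is large.

We may project the estimator onto $\mathcal X$, since this does not increase its loss on any signal in $\mathcal X$. Its regret on an arbitrary $x$ is then at most $2\|x\|^2+2n$. As $E\|X\|^4\le3n^2$, signals outside $\mathcal X$ contribute $O(1/n)$ to the average regret. Some signal in $\mathcal X$ therefore has regret at least $cM\sqrt\tau$. ∎

### D. The Convex Scheme and Switching Filters

*Theorem 3:* On every signal, $\hat{\mathbf X}^{\rm cvx}$ has the following properties.

a) For every admissible $(I,d,\delta)$,
$$R_d(I)\le C\sigma^2L\big(\delta\sqrt{d|I|}+1\big).$$

b) For every interval $I\subseteq[1,n]$ and $1\le d\le n$,
$$R_d(I)\le C\sqrt{d/|I|}\,\big(L\Lambda_d^*(I)+dK^2\big)+C\sigma^2L.$$

c) For the same $I$ and $d$, we have $R_d(I)\le C\sigma^2dL$.

*Remark:* For $6dL\le n$, part a) gives (1) with $L\sqrt{d/n}$ in place of $\sqrt{d\log(ed)/n}$. Part c) shows that the scheme retains the logarithmic adaptive regret of [4].

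Part b) applies to the switching benchmark of [2]. Consider any switching filter of order $d$ with $m$ segments, each of length at least $T_0$, and with total expected loss $\Lambda$. Summing b) over the segments gives

$$\mathcal L_{[1,n]}(\hat{\mathbf X}^{\rm cvx})\le\Big(1+CL\sqrt{\tfrac d{T_0}}\Big)\Lambda+Cm\Big(dK^2\sqrt{\tfrac d{T_0}}+\sigma^2L\Big).$$

*Proof:* Fix any $I=[r,s]$, put $T=|I|$, and consider the experts with given $r,d,\mu,\lambda$. Write $\Psi=\sum_{t\in I}E[g_t/(1+g_t)]$. We first show that every filter $u$ of order $3d$, with $\bar u=H^\top\theta$, satisfies

$$\mathcal L_I(\hat{\mathbf X}^{\rm cvx})\le\Lambda_I(u)+\mu\|u\|^2+\lambda L\|\theta\|_1^2+2\Psi+CL.\tag{18}$$

For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [18]. Since $L(p-1)\ge1$, every $\psi\in\mathbb R^Q$ satisfies

$$F_{t-1}(\theta_{t-1}+\psi)-F_{t-1}(\theta_{t-1})\ge\sum_{i=r}^{t-1}(\psi^\top H\mathbf Y_i)^2+\mu\|H^\top\psi\|^2+\lambda\|\psi\|_p^2.$$

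By (11) and the Hölder and Cauchy–Schwarz inequalities, $(\psi^\top H\mathbf Y_t)^2$ is at most $g_t$ times the right side. Minimizing over $\psi$ gives

$$\min F_t-\min F_{t-1}\ge\frac{(Y_t-\theta_{t-1}^\top H\mathbf Y_t)^2}{1+g_t}.$$

Since $\min F_{r-1}=0$, it follows from (12) that $\sum_{t\in I}(Y_t-f_t)^2\le\eta^2\min F_s$.

The slope of $f_t$ is $h_t=1-\eta+\eta g_t/(1+g_t)$. The unbiased loss estimate of [1] reads

$$E(x_t-f_t)^2=E[(Y_t-f_t)^2+2h_t-1].$$

For a deterministic $\theta'$, let $S=\Lambda_I(H^\top\theta')+\Phi(\theta')$, where $H^\top\theta'$ is viewed as a filter supported on $[1,3d]$. Then $EF_s(\theta')\le S+T$, and hence

$$\sum_{t\in I}E(x_t-f_t)^2\le\eta^2S+(1-\eta)^2T+2\Psi.$$

The minimizer of the right side over real $\eta$ is $\eta^*=T/(S+T)$. Rounding it down to the grid costs at most $(S+T)\eta^*/n\le1$. If $u_0\ne1$, take $\theta'=\theta/(1-u_0)$. At the real value $\eta=1-u_0$, the first two terms then sum to $\Lambda_I(u)+\Phi(\theta)$. If $u_0=1$, take $\eta=0$ and note that $T\le\Lambda_I(u)$. Lemma 3 now gives (18).

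a) Let $\gamma_t=\mathbf x_t^\top(\mu\,\mathrm{Id}+\sum_{i=r}^{t-1}\mathbf x_i\mathbf x_i^\top)^{-1}\mathbf x_t$. Equivalently,

$$\gamma_t=\min_z\Big\{\|z\|^2+\frac1\mu\Big\|\mathbf x_t-\sum_{i=r}^{t-1}z_i\mathbf x_i\Big\|^2\Big\}.$$

Write $\mathbf N_t=\mathbf Y_t-\mathbf x_t$. In (11), use the deterministic minimizer $z$ above, together with

$$\zeta=\mathbf N_t,\qquad y=\mathbf x_t-\sum_iz_i\mathbf x_i-\sum_iz_i\mathbf N_i.$$

We have $E\|\sum_iz_i\mathbf N_i\|^2\le3d\|z\|^2$. Each coordinate of $H\mathbf N_t$ is sub-Gaussian with variance proxy at most $6\kappa d$, so $E\|H\mathbf N_t\|_L^2\le CQ^{2/L}dL\le CdL$. For $\mu\ge d$, these bounds give $Eg_t\le4\gamma_t+CdL/\lambda$.

The function $g\mapsto g/(1+g)$ is increasing, concave and subadditive, and $\sum_t\log(1+\gamma_t)=\log\det(\mathrm{Id}+\Gamma/\mu)$. By Lemma 1a),

$$\Psi\le Cd\delta(L+T/\mu)+CdTL/\lambda.$$

Insert $u$ and $\theta$ from Lemma 2 into (18) to obtain

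$$R_d(I)\le C\Big(\mu\delta+\lambda L\delta^2+d\delta L+\frac{d\delta T}\mu+\frac{dTL}\lambda+L\Big).$$

Taking $\mu=\sqrt{dT}$ and $\lambda=\sqrt{dT}/\delta$, each rounded up to a power of two, proves a).

b) Let $u$ be the best order-$d$ filter on $I$, and put $\delta=\delta_d(I)$, so that $\|u\|^2\le\delta$. Let $I_0=I$ if $T\le12dL$. Otherwise, let $I_0$ consist of the first $6dL$ times in $I$.

Apply (18) on $I_0$, with $\theta$ from (7), $\lambda=1$, and $\mu=L\sqrt{dT}$ rounded up. Choosing $y=\mathbf Y_t$ in (11) gives $Eg_t\le6dK^2/\mu$. Therefore

$$\mathcal L_{I_0}(\hat{\mathbf X}^{\rm cvx})\le\Lambda_{I_0}(u)+C\big(L\delta\sqrt{dT}+dK^2\sqrt{d/T}+L\big).$$

If $I_1=I\setminus I_0$ is nonempty, then $I_1^+=I$, and $(I_1,d,\max\{\delta,1/|I_1|\})$ is admissible. By a), the loss on $I_1$ is at most $\Lambda_{I_1}(u)+CL(\delta\sqrt{dT}+1)$. Adding the two bounds proves b).

c) Use the same $u$ and $\theta$ in (18) on $I$, with $\mu=\lambda=1$. Restricting (11) to $\zeta=0$ gives

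$$\Psi\le E\log\det\Big(\mathrm{Id}+\sum_{t\in I}\mathbf Y_t\mathbf Y_t^\top\Big)\le3d\log(1+2n^3),$$

by the Hadamard and Jensen inequalities. ∎

## IV. Examples

1) *Tones.* Let $x$ be a sum of $k$ sinusoids whose frequencies $\omega_1,\dots,\omega_k\in(0,\pi)$ are distinct multiples of $2\pi/(d+1)$. The filter $u_j=\frac2{d+1}\sum_i\cos(\omega_ij)$ reproduces $x$ after time $d$, and $\|u\|^2=2k/(d+1)$. Fix $k$, $K$ and $\sigma$, take $d\approx n^{2/3}$, and let $I$ be the second half of $[1,n]$. The best order-$d$ filter has loss $O(n^{1/3})$ on $I$. The least-squares and gradient bounds of Section I have orders $n^{2/3}\log n$ and $n^{1/2}$, so both exceed this loss. Theorem 3a) gives regret $O(n^{1/6}\log n)$.

2) *The start-up cost cannot be omitted.* Let the noise be standard Gaussian, $K=d^{3/2}\le n$, and $I=[2,d+1]$. Take $x_1=K$ and $x_{1+j}=\varepsilon_j$ for $1\le j\le d$, where the $\varepsilon_j$ are independent random signs. The filter with $u_0=0$ and $u_j=\varepsilon_j/K$ has residual at most $d/K$ at each time in $I$, so $\Lambda_d^*(I)\le2$. Yet every estimator has average loss at least $cd$ on $I$, since it sees each sign only once, in noise. Thus $I^+$ cannot be replaced by $I$ in a bound valid on all intervals, and Theorem 3b) needs some term that depends on $K$. We do not claim that the form of this term is optimal.

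## V. Concluding Remarks

In Gaussian noise, and for orders between $\log^4n$ and $n/\log^4n$, the optimal misadjustment of universal FIR filtering is $\Theta(\sqrt{d\log d/n})$, allowing an additive $O(\sigma^2\log n/n)$ in the MSE. The upper bound holds for every sub-Gaussian noise of known variance. It rests on the fact that an optimal filter has spectral weight comparable to the MSE attainable with a third of its order.

We have not determined whether the exact rate can be attained in polynomial time, nor whether the lower bound extends to a given bounded noise distribution. It would also be useful to attain the bounds of Theorem 3 at a cost per sample close to that of one fast Fourier transform.
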